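# Moving variational traps, binary trees, and reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an energy on a complete metric space that is lower semicontinuous, bounded from below, and Lipschitz in time, and let the cost of change be a quasimetric equivalent to the metric. We prove a dynamic form of the Ekeland variational principle under either of two conditions: the space contains no uniformly embedded binary trees at small scales, or it is a closed subset of a reflexive Banach space. The principle provides a path of finite cost that is in a variational trap at every moment and satisfies the energy inequality up to any prescribed positive error. No compactness or convexity is assumed, and the energy is not perturbed. Both conditions are sharp. A Banach space satisfies the principle if and only if it is reflexive. A complete metric space satisfies it together with all its blow-ups if and only if it contains no such trees. In particular, the principle holds under nonnegative curvature and fails in a real tree.

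*2020 Mathematics Subject Classification.* 49J53, 58E30, 46B10, 46B85, 90C29.

*Key words and phrases.* Variational principles, variational traps, variable preferences, quasimetrics, rate-independent evolution, reflexivity, metric embeddings.

## 1. Introduction and motivations

The Ekeland variational principle [13] has a behavioral reading. Let $E(x)$ measure the dissatisfaction of an agent in state $x$, and let a quasimetric $q(x,y)$ be the cost of moving from $x$ to $y$. A *variational trap* is a state not worth leaving: $E(x)<E(y)+q(x,y)$ for all $y\ne x$. The principle says that traps exist, and completeness is all that it asks of the space. Bao, Mordukhovich and Soubeyran [4] extended it, through a minimal point theorem in product spaces, to set-valued objectives with variable ordering structures. Their motivation came from adaptive dynamical models of behavior.

Such models raise a question that a static principle does not answer. When the energy $E(t,x)$ depends on time, traps exist at each moment, but they move and disappear. *Can the agent be in a trap at every moment and pay only a finite total cost?* On a finite grid of times it suffices to apply the Ekeland principle repeatedly. The difficulty is the passage to continuous time, where known results rely on compactness or convexity.

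We study this question for energies that are lower semicontinuous, bounded from below, and Lipschitz in time, with costs equivalent to a complete metric. We say that the *dynamic Ekeland principle* holds in a space if, for all such data, every initial trap starts a path of traps that satisfies the energy inequality up to any given $\varepsilon>0$ (Definition 2.2). Its validity turns out to depend on the geometry of the space.

- The principle holds in every complete metric space without uniformly embedded binary trees at small scales, and in every closed subset of a reflexive Banach space (Theorem 4.1). The first class contains the spaces of nonnegative curvature and the $p$-Wasserstein spaces, $1<p<\infty$, over a separable Hilbert space.
- A Banach space satisfies the principle if and only if it is reflexive (Theorem 5.2).
- A complete metric space and all its blow-ups satisfy the principle if and only if the space has no such trees (Theorem 5.4).

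In the negative cases there is a Lipschitz energy with no path of traps of finite cost at all, even after small Lipschitz perturbations. In the positive cases the error $\varepsilon$ cannot in general be removed (Example 4.4).

Several of our tools have classical sources. The tubes of Section 3 are a form of the stable bridges and viability domains of [16, 3], and Lemma 3.3 is a version of the alternative of Krasovskii and Subbotin. The aiming argument in the reflexive case follows ideas of [5, 9], and the chains of Section 4 are modeled on [12]. The use of binary trees as test spaces is due to Bourgain [6].

Section 2 contains definitions and examples. Section 3 proves a chain theorem in product spaces, which takes the place of the minimal point theorem. Section 4 derives the dynamic principle and applies it to set-valued mappings. Section 5 proves the converse statements, and Section 6 discusses what remains open.

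## 2. Basic definitions and preliminaries

Throughout, $(X,d)$ is a complete metric space. A *quasimetric* is a nonnegative function that vanishes on the diagonal and satisfies the triangle inequality. A *cost* is a quasimetric $q$ on $X$ with
$$m\,d\le q\le M\,d\quad\text{for some } 0<m\le M.$$
For a map $x(\cdot)$ on a set $I\subset\mathbb R$, let $\operatorname{Var}_q(x;I)$ be the supremum of $\sum_j q(x(s_j),x(s_{j+1}))$ over finite increasing sequences in $I$. We use the same notation for other quasimetrics.

We use the Ekeland principle in the following form [13, 4]. If $f$ is lower semicontinuous and bounded from below, $f(x)<\infty$, and $\sigma>0$, then there is $\bar x$ with
$$f(\bar x)+\sigma q(x,\bar x)\le f(x),\qquad f(\bar x)<f(y)+\sigma q(\bar x,y)\ \text{ for all } y\ne\bar x.\tag{2.1}$$

**Definition 2.1 (energies and traps).** An *energy* is a function $E:[0,T]\times X\to\mathbb R\cup\{\infty\}$, given together with $L>0$ and a function $P$, such that:

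**(H1)** Each $E(t,\cdot)$ is lower semicontinuous and bounded from below, with a nonempty domain $X_0$ independent of $t$.

**(H2)** $|E(t,x)-E(s,x)|\le L|t-s|$ for $x\in X_0$.

**(H3)** $P:[0,T]\times X_0\to[-L,L]$ is upper semicontinuous, and $E(t,x)-E(s,x)\le\int_s^tP(r,x)\,dr$ for $s\le t$ and $x\in X_0$.

A point $x$ is a *trap at time $t$* if $E(t,x)<E(t,y)+q(x,y)$ for all $y\neq x$.

Condition (H3) is no restriction, since $P\equiv L$ is always allowed. If $\partial_tE$ is continuous, one can take $P=\partial_tE$.

**Definition 2.2 (dynamic Ekeland principle).** The *dynamic Ekeland principle* holds in $X$ if the following is true. For every cost $q$, every energy, every trap $x_0$ at time $0$, and every $\varepsilon>0$, there is $x:[0,T]\to X_0$ with $x(0)=x_0$ such that $x(t)$ is a trap at time $t$ for all $t\in[0,T]$ and
$$E(t,x(t))+\operatorname{Var}_q(x;[s,t])\le E(s,x(s))+\int_s^tP(r,x(r))\,dr+\varepsilon,\qquad 0\le s\le t\le T.\tag{2.2}$$

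Let $B_n$ be the complete binary tree of depth $n$ with its graph metric. A *copy of $B_n$ with distortion $K$* is the image of a map that multiplies all distances by factors in $[r,Kr]$ for some $r>0$.

**Definition 2.3 (tree-free spaces and blow-ups).** The space $X$ is *tree-free at small scales* if for every $K$ there are $n$ and $r>0$ such that $X$ contains no copy of $B_n$ with distortion $K$ and diameter less than $r$. A *blow-up* of $X$ is an ultralimit of pointed spaces $(X,d/r_k,o_k)$, where $r_k\to0$, along a free ultrafilter on $\mathbb N$.

Blow-ups are complete. The next proposition uses Kloeckner's argument [15].

**Proposition 2.4 (examples of tree-free spaces).** *The following spaces are tree-free at small scales: complete Alexandrov spaces of nonnegative curvature, and $p$-Wasserstein spaces, $1<p<\infty$, over separable uniformly convex Banach spaces.*

*Proof.* We first check that for every $\eta>0$ there is $\delta\in(0,1)$ such that
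$$\big[d(x,y)\le r,\ \ d(y,w_i)\le r,\ \ d(x,w_i)\ge(2-\delta)r,\ \ i=1,2\big]\Longrightarrow d(w_1,w_2)\le\eta r.\tag{2.3}$$
Under nonnegative curvature the three comparison angles at $y$ have sum at most $2\pi$ [7]. Two of them are close to $\pi$, so the third is small, and (2.3) follows.

In a Wasserstein space, glue optimal couplings of $y$ with $x,w_1,w_2$; see [2]. This gives four points of a uniformly convex Bochner space $L^p$. Their distances to the point representing $y$ are unchanged, and the other distances do not decrease. Uniform convexity then gives (2.3).

Now take a copy of $B_{2n}$ and rescale the metric so that no distance is contracted and all edges have length at most $r\le K$. Use (2.3) with $\eta=1/K$. Each child of a vertex $x$ that is not a leaf has a child $w$ with $d(x,w)<(2-\delta)r$. Selecting these grandchildren and halving the metric gives a copy of $B_n$ with $r$ replaced by $(1-\delta/2)r$. Since always $r\ge1$, the depth is bounded in terms of $K$. $\square$

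We also need two facts about a reflexive space; see [10]. It has an equivalent norm whose square is Fréchet differentiable, and every continuous convex function on it is Fréchet differentiable on a dense set.

## 3. Chain theorem in product spaces

For $z=(t,x)$ and $z'=(t',x')$ in $\mathbb R\times X$ put $t(z):=t$ and $D(z,z'):=|t-t'|+d(x,x')$. For a set $S\subset\mathbb R\times X$ write $S[s]:=\{z\in S\mid t(z)=s\}$.

Fix a closed set $\Xi\subset[a,b]\times X$, $a<b$, and a quasimetric $\rho$ on $\Xi$. The equality $\rho(z,z')=0$ defines a preorder on $\Xi$, and $\rho$ measures by how much a transition violates it. A minimal point theorem finds the end of one decreasing sequence. Here we look for a nearly decreasing family indexed by time.

**Definition 3.1 (tubes).** A set $S\subset\Xi\cap\{t\le\beta\}$ is a *tube ending at $\beta$* if
$$\inf\{\rho(z,y)\mid y\in S[s]\}=0\quad\text{for all } z\in S\text{ and } s\in[t(z),\beta].$$

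**Theorem 3.2 (chain theorem).** *Let $X$ be tree-free at small scales or a closed subset of a reflexive Banach space. Assume that:*

**(A1)** Continuity condition: *$\rho\le D$.*

**(A2)** Dissipation condition: *there are $C\ge1$ and a Lipschitz function $\varphi$ on $\Xi$, bounded from below, such that*
$$D(z,z')\le\varphi(z)-\varphi(z')+C\rho(z,z')\quad\text{whenever } t(z)\le t(z').$$

**(A3)** Continuation condition: *$\Xi$ is a tube ending at $b$.*

*Then for every $z_0\in\Xi[a]$ and $\varepsilon>0$ there are a compact set $\mathcal T\subset[a,b]$ containing $a,b$ and points $z(s)\in\Xi[s]$, $s\in\mathcal T$, such that*
$$z(a)=z_0,\qquad \big|[a,b]\setminus\mathcal T\big|\le\varepsilon,\qquad \operatorname{Var}_\rho(z;\mathcal T)\le\varepsilon.$$

Condition (A2) does not bound the speed, so large jumps are allowed. The omitted times will be filled in Section 4.

Let $S$ be a tube ending at $\beta$, and let $s\le\beta$. The following facts are immediate from the triangle inequality and (A1).

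**(T1)** The set $S\cap\{t\le s\}$ is a tube ending at $s$. So is $\{y\in S\mid t(z)\le t(y)\le s,\ \rho(z,y)<r\}$ for any $z\in S$ and $r>0$.

**(T2)** If $S'\subset S$ is a tube ending at $s$, then $S'\cup(S\cap\{t>s\})$ is a tube ending at $\beta$.

**(T3)** The closure $\operatorname{cl}S$ is a tube ending at $\beta$, and $\inf\{\rho(y,y')\mid y'\in S[\beta]\}=0$ for every $y\in(\operatorname{cl}S)[\beta]$.

**Lemma 3.3 (alternative for tubes).** *Let $S$ be a tube ending at $\beta$ with $S[\beta]\subset A_1\cup\dots\cup A_k$. Then every $z\in S$ belongs to a tube $S'\subset S$ ending at $\beta$ with $S'[\beta]\subset A_i$ for some $i$.*

*Proof.* By induction we may take $k=2$. Let $V$ be the union of all tubes $S'\subset S$ ending at $\beta$ with $S'[\beta]\subset A_1$. Then $V$ is such a tube. It contains $S[\beta]\cap A_1$, so $(S\setminus V)[\beta]\subset A_2$. It remains to show that $S\setminus V$ is a tube.

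Otherwise there are $z\in S\setminus V$, $s\in(t(z),\beta]$, and $r>0$ such that every $y\in S[s]$ with $\rho(z,y)<r$ lies in $V$. The second set in (T1) is then a tube $U$ with $U[s]\subset V$. Hence $U\cup V$ is a tube ending at $\beta$ with final section $V[\beta]$. This gives $z\in V$, a contradiction. $\square$

Let $S$ be a closed tube ending at $\beta$. A *plan in $S$ from $z$* consists of points $z=z_0,z_1,\dots,z_k$ of $S$ with times $t_0<\dots<t_k=\beta$. Each link from $z_i$ to $z_{i+1}$ is of one of two kinds:

- a *skip*, with price $\rho(z_i,z_{i+1})+t_{i+1}-t_i$;
- a *block*, that is, a tube $S_i\subset S$ ending at $t_{i+1}$ and containing $z_i$, with price $\sup\{\rho(y,z_{i+1})\mid y\in S_i[t_{i+1}]\}$.

In both cases the price is at least $\rho(z_i,z_{i+1})$. The price of a block bounds the error of returning to the plan after any motion inside that block. Let $c(z)$ be the infimum of the total prices of plans in $S$ from $z$. Then $0\le c(z)\le\beta-t(z)$.

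**Lemma 3.4 (plans of small price).** *Under the assumptions of Theorem 3.2, $c\equiv0$ on every closed tube $S$.*

*Proof.* **Step 1: regularity of $c$.** We claim that
$$c(z)\le c(z')+\rho(z,z')+\big(t(z')-t(z)\big)_+\quad\text{for all } z,z'\in S.\tag{3.1}$$
If $t(z)<t(z')$, put a skip in front of a plan from $z'$. If $t(z)=\beta$, there is nothing to prove. Otherwise take a plan from $z'$ and the index $i$ with $t_i\le t(z)<t_{i+1}$. The total price of the links before $z_i$ is at least $\rho(z',z_i)$.

If the link starting at $z_i$ is a skip, skip from $z$ directly to $z_{i+1}$. If it is a block, choose $y\in S_i[t(z)+e]$ with $\rho(z_i,y)<e$ for a small $e>0$, skip from $z$ to $y$, and continue with the block $S_i$. The total price grows by at most $\rho(z,z')+2e$. This proves (3.1). In particular, $c$ is Lipschitz.

**Step 2: windows.** Suppose that $c(z_*)>0$ for some $z_*\in S$. Choose $\kappa>0$ with $\kappa(\varphi(z_*)-\inf\varphi)\le c(z_*)/2$, and put $\psi:=c-\kappa\varphi$.

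Call a pair $(z,y)$ in $S$ a *move* if $\tau:=t(y)-t(z)>0$ and $\rho(z,y)\le\tau$. Its *gain* is $g(z,y):=(\psi(z)-\psi(y))/\tau$. By (3.1) and (A2), every move satisfies
$$g(z,y)\le A-\kappa D(z,y)/\tau,\qquad A:=2+\kappa C.\tag{3.2}$$

A *window* of length $\tau>0$ is a pair $(z,W)$, where $W\subset S$ is a tube containing $z$ and ending at $s=t(z)+\tau$, such that $(z,y)$ is a move for every $y\in W[s]$. The points of $W[s]$ are its *exits*. By (T1), any tube containing $z$ contains windows from $z$ of every length up to its end. By Lemma 3.3, if the exits of a window are covered by finitely many sets, then some *subwindow*, with the same start and length, has all its exits in one of them.

A window can be used as a block, so $c(z)\le c(y)+\operatorname{diam}W[s]$ for each exit $y$. Also $\varphi(y)-\varphi(z)\le C\rho(z,y)$, and $\rho(z,y)$ can be made arbitrarily small. Therefore every window satisfies
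$$\inf_{y\in W[s]}g(z,y)\le\frac{\operatorname{diam}W[s]}{\tau}.\tag{3.3}$$
On the other hand, $c=0$ on $S[\beta]$. Hence, for a window from $z_*$ ending at $\beta$,
$$g(z_*,y)\ge\lambda:=\frac{c(z_*)}{2(\beta-t(z_*))}>0\quad\text{at all exits } y.\tag{3.4}$$
We show that (3.2)–(3.4) contradict each of the two assumptions on $X$.

**Step 3: the tree-free case.** Let $\bar g$ be the supremum, over all windows, of the infimum of the gain over the exits. Then $\lambda\le\bar g\le A$. Fix integers $N\ge n\ge1$ and put $e:=\lambda/(6N)$. Every window has an exit with gain less than $\bar g+e$.

Choose a window $(z,W)$ whose exits all have gain at least $\bar g-e$, and write its length as $N\tau$. Say that a point has *level* $k$ if its time is $t(z)+k\tau$. Let $y\in W$ have level $k$. If $k<N$, there is a move from $y$ to an exit of $W$ with gain less than $\bar g+e$. So in all cases
$$\psi(z)-\psi(y)\ge(\bar g-e)N\tau-(\bar g+e)(N-k)\tau\ge(\bar gk-2eN)\tau.$$
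Call a point $v\in W$ of level $j$ *good* if $\psi(z)-\psi(v)\le(\bar g+e)j\tau$. For such $v$ and every $y\in W$ of level $k>j$ we obtain
$$\psi(v)-\psi(y)\ge\big(\bar g(k-j)-3eN\big)\tau\ge\tfrac{\lambda}{2}(k-j)\tau.\tag{3.5}$$

We build a binary tree of depth $n$ in depth-first order. A node $v$ of depth $j$ will be a good point of level $j$, equipped with a tube $W_v\subset W$ that contains $v$ and ends at level $N$. The root is $z$, with $W_z=W$. Distances $d$ between nodes refer to their components in $X$. Put $\eta:=\lambda/8$.

To create a child of $v$, start with the tube $W_v$ and shrink it successively for $k=j+1,\dots,n$ as follows. Take a window from $v$ to level $k$ inside the current tube. Cover its exits by the balls of radius $\eta(k-j)\tau$ around the finitely many nodes built so far, and by the complement of their union. By (3.3) and (3.5), no subwindow has all its exits in one ball. Hence some subwindow has no exit in any of the balls. Extend it to level $N$ within the current tube by (T2), and make the result the new current tube.

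After the step $k=n$, choose a point $w$ of level $j+1$ in the current tube such that $(v,w)$ is a move with gain less than $\bar g+e$. Then $w$ is good. It is the new child, and $W_w$ is the current tube. All descendants of $w$ will lie in $W_w$.

By (3.2) and (3.5), each edge has length at most $R\tau$, where $R:=A/\kappa$. Take two nodes $u$ and $w$, with $u$ built first. Let $v$ be their last common ancestor, and let $u$ and $w$ lie $i$ and $k$ levels below $v$. In depth-first order, $u$ was built before the child of $v$ that leads to $w$. Thus $d(u,w)\ge\eta k\tau$, and likewise $d(v,u)\ge\eta i\tau$. It follows that
$$\eta i\tau\le d(u,w)+Rk\tau\le(1+R/\eta)\,d(u,w),$$
and therefore
$$\frac{(i+k)\tau}{2/\eta+R/\eta^2}\le d(u,w)\le R(i+k)\tau.$$
We have found a copy of $B_n$ in $X$ whose distortion does not depend on $n$ or $N$. Its diameter is at most $2Rn(b-a)/N$. Since $n$ and $N\ge n$ are arbitrary, $X$ is not tree-free at small scales.

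**Step 4: the reflexive case.** Let $X$ be a closed subset of a reflexive space $B$. Put $Y:=\mathbb R\times B\times\mathbb R$ with the sum norm, and $\pi(z):=(z,\psi(z))$. The *velocity* of a move is $v:=(\pi(y)-\pi(z))/\tau$. Its first coordinate is $1$, and the gain equals $\langle y^*,v\rangle$, where $y^*$ is minus the last coordinate.

Since $\pi$ is Lipschitz, (3.2) gives $\langle y^*,v\rangle\le A-\kappa'\|v\|$ for some $\kappa'>0$. Put $R:=2A/\kappa'$, and call a move *fast* if $\|v\|>R$. Fast moves satisfy
$$\langle y^*,v\rangle\le-\kappa'\|v\|/2.\tag{3.6}$$
Call a window *slow* if none of the moves to its exits is fast. The window in (3.4) is slow. For $u^*\in Y^*$ define
$$h(u^*):=\sup_{\text{slow windows}}\ \inf_{\text{exits}}\ \langle u^*,v\rangle.$$
Then $|h(u^*)|\le R\|u^*\|$, $h(y^*)\ge\lambda$, and $h$ is positively homogeneous.

The function $h$ is also subadditive. Indeed, suppose $\langle u^*+w^*,v\rangle\ge\gamma$ at all exits of a slow window, and let $e>0$. Pass to a subwindow on whose exits $\langle u^*,v\rangle$ lies in an interval $[\alpha,\alpha+e]$. Then $h(u^*)\ge\alpha$ and $h(w^*)\ge\gamma-\alpha-e$.

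By the Hahn–Banach theorem and reflexivity, there is a convex set $K_0\subset Y$, contained in the ball of radius $R$, with $h(u^*)=\max_{k\in K_0}\langle u^*,k\rangle$ for all $u^*$. All points of $K_0$ have first coordinate $1$. Let $K$ be the closed convex hull of $K_0$ and the velocities of all fast moves.

*Claim. Every slow window $(z,W)$ has exits whose velocities are arbitrarily close to $K$.*

Let $s$ be the final time of the window and $\mathcal K:=\operatorname{cl}(\mathbb R_+K)$. Let $\mathcal N$ be the square of an equivalent norm on $Y$, chosen to be Fréchet differentiable. Define the continuous function
$$j(y):=\min_{p\in\mathcal K}\mathcal N\big(\pi(y)-\pi(z)-p\big).$$
It vanishes at $z$ and does not increase along fast moves.

Fix $e>0$ and put $e':=e/(2C)$. Apply the Ekeland principle on $\operatorname{cl}W$ to $j-et+e'\varphi$, with starting point $z$ and perturbation $e'D$. We get $\bar y\in\operatorname{cl}W$ with
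$$j(\bar y)\le e\,(s-t(z))+e'(\varphi(z)-\inf\varphi).\tag{3.7}$$
By (A2), every move $(\bar y,y)$ in $\operatorname{cl}W$ of duration $\tau$ satisfies
$$j(y)\ge j(\bar y)+e\tau/2.\tag{3.8}$$

Suppose that $t(\bar y)<s$. By (3.8), no move from $\bar y$ in $\operatorname{cl}W$ is fast. Hence $\operatorname{cl}W$ contains slow windows from $\bar y$ of every small length $\tau$. Let $p$ attain the minimum in $j(\bar y)$, and put $\zeta:=\pi(\bar y)-\pi(z)-p$ and $w^*:=\mathcal N'(\zeta)$. Choose $k\in K_0$ with $\langle w^*,k\rangle=h(w^*)$. By the definition of $h$, each of these windows has an exit $y$ with $\langle w^*,v-k\rangle\le e/4$. Since $p+\tau k\in\mathcal K$ and $\|v-k\|\le2R$,
$$j(y)\le\mathcal N\big(\zeta+\tau(v-k)\big)\le j(\bar y)+e\tau/4+o(\tau).$$
This contradicts (3.8). Thus $t(\bar y)=s$.

Take $y_n\in W$ converging to $\bar y$. If $t(y_n)=s$, put $y_n':=y_n$. Otherwise choose $y_n'\in W[s]$ such that $(y_n,y_n')$ is a move. Either this move is fast, and then $j(y_n')\le j(y_n)$, or $D(y_n,y_n')\le R(s-t(y_n))$. Hence $\limsup j(y_n')\le j(\bar y)$.

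By (3.7), $j$ takes arbitrarily small values on the exits, so some exit velocities are arbitrarily close to $\mathcal K$. These velocities are bounded and have first coordinate $1$, and $K$ is the section of $\mathcal K$ at first coordinate $1$. The claim follows.

Now put $r_0:=\min\{\kappa'/2,\lambda/(4R)\}$. If $\|u^*-y^*\|<r_0$, then $h(u^*)\ge3\lambda/4$, and by (3.6) the supremum of $u^*$ over $K$ equals $h(u^*)$. Choose such a $u^*$ at which $h$ is Fréchet differentiable, with derivative $\bar k\in Y$.

Let $\eta:=\lambda/10$. Choose $r>0$ with $\|u^*-y^*\|+r<r_0$ and
$$h(u^*+w^*)\le h(u^*)+\langle w^*,\bar k\rangle+\eta r/2\quad\text{whenever }\|w^*\|=r.$$
If $\operatorname{dist}(v,K)\le e$ and $\langle u^*,v\rangle\ge h(u^*)-e$, then $\langle w^*,v-\bar k\rangle\le\eta r/2+e(1+\|u^*\|+r)$ for all these $w^*$. Fix $e\in(0,\lambda/4]$ so small that this implies $\|v-\bar k\|\le\eta$.

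Take a slow window with $\langle u^*,v\rangle\ge h(u^*)-e$ at all exits. Its exits have gain at least $3\lambda/4-e-r_0R\ge\lambda/4$. By the claim, no subwindow has $\operatorname{dist}(v,K)>e$ at all exits. So some subwindow has $\operatorname{dist}(v,K)\le e$ at all exits. Its exits form a set of diameter at most $2\eta\tau$, and (3.3) gives $\lambda/4\le\lambda/5$. This contradiction completes the proof. $\square$

*Proof of Theorem 3.2.* Lemma 3.4 gives a plan in $\Xi$ from $z_0$ of price less than $\varepsilon$. We refine it repeatedly, keeping all its points and skips.

Consider a block $S_i$ from $z_i$ to $z_{i+1}$. By (T3), replacing $S_i$ by its closure does not change its price. Apply Lemma 3.4 inside this closure, first from $z_i$ up to the time $(t_i+t_{i+1})/2$, and then from the point reached up to $t_{i+1}$. We obtain a plan of arbitrarily small price ending at some $y\in(\operatorname{cl}S_i)[t_{i+1}]$. Replace $y$ by $z_{i+1}$. This raises the price of the last link by at most $\rho(y,z_{i+1})$, which does not exceed the price of the old block.

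Doing this for all blocks at least halves the maximal block length, and it raises the total price by as little as we wish. We thus get a sequence of plans, each refining the previous one, all of price less than $\varepsilon$.

Let $\Gamma$ be the union of their time grids, and let $z(s)$, $s\in\Gamma$, be their points. Then $\operatorname{Var}_\rho(z;\Gamma)\le\varepsilon$. The complement of $\mathcal T:=\operatorname{cl}\Gamma$ in $[a,b]$ is the union of the open skip intervals, so its measure is at most $\varepsilon$.

By (A2), $z$ has finite $D$-variation on $\Gamma$. Define $z(s)$ for $s\in\mathcal T\setminus\Gamma$ as a one-sided limit along $\Gamma$. Since $\Xi$ is closed and $\rho$ is continuous by (A1), all the conclusions hold. $\square$

## 4. The dynamic Ekeland principle

We first recall the closest earlier results.

- For $\varepsilon=0$ and $P=\partial_tE$, Definition 2.2 is modeled on the energetic solutions of rate-independent systems introduced by Mielke and Theil [19]. The general existence theorems [17, 18] assume that sublevel sets are compact in a topology for which the energy and the cost are lower semicontinuous. Other results use convexity.
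- Selections of Lipschitz set-valued mappings on an interval go back to Hermes [14]. They are obtained for compact values by Arzelà–Ascoli or Helly arguments; see Chistyakov's survey [8].
- Clarke, Ledyaev and Radulescu [9] avoid compactness in Hilbert spaces by considering approximate trajectories. Domínguez Corella [11] derives static principles of the Ekeland type from gradient flows whose existence is assumed.

**Theorem 4.1 (dynamic Ekeland principle).** *Let $X$ be a complete metric space that is tree-free at small scales or is a closed subset of a reflexive Banach space. Then the dynamic Ekeland principle holds in $X$.*

*Proof.* **Step 1: stable states and chains.** For $\sigma\in(0,1]$ put
$$\Sigma_\sigma:=\{(t,x)\in[0,T]\times X_0\mid E(t,x)\le E(t,y)+\sigma q(x,y)\ \text{ for all } y\in X\}.$$
These sets are closed by (H1) and (H2), and they increase with $\sigma$. On $\Sigma_1$ the energy is Lipschitz with constant $\Lambda:=\max\{L,M\}$.

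A *$\sigma$-step* is a pair $z=(t,x)$, $z'=(t',x')$ in $\Sigma_1$ with $t<t'$ and
$$E(z')+\sigma q(x,x')\le E(z)+\int_t^{t'}P(r,x)\,dr.$$
A *$\sigma$-chain* from $z$ to $z'$ is a sequence $z=y_0',y_1,y_1',\dots,y_k,y_k',y_{k+1}=z'$ in $\Sigma_1$, $k\ge0$, in which each $(y_i,y_i')$ is a $\sigma$-step. Its *error* is $J:=\sum_{i=0}^kD(y_i',y_{i+1})$. Let $\rho_\sigma(z,z')$ be the infimum of the errors of such chains. This is a quasimetric on $\Sigma_1$. It is at most $D$ and is nondecreasing in $\sigma$.

Consider a $\sigma$-chain from $z=(t,x)$ to $z'=(t',x')$. Let $Q$ be the total cost of its steps and $I$ the sum of their integrals of $P$. The total duration of the steps differs from $t'-t$ by at most $J$. Summing along the chain gives
$$E(z')+\sigma Q\le E(z)+I+\Lambda J,\qquad q(x,x')\le Q+MJ,\qquad I\le L(t'-t)+LJ.$$
Consequently,
$$E(z')+\sigma q(x,x')\le E(z)+I+2\Lambda J\le E(z)+L(t'-t)+3\Lambda J.\tag{4.1}$$
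Let $\ell$ be the sum of the $D$-distances between consecutive points of the chain. Since $\ell\le t'-t+2J+Q/m$, we also get
$$\ell\le\varphi_\sigma(z)-\varphi_\sigma(z')+C_\sigma J,\qquad \varphi_\sigma:=\frac{E-Lt}{\sigma m}-t,\quad C_\sigma:=2+\frac{2\Lambda}{\sigma m}.\tag{4.2}$$

By (2.1) and (H3), from each point of $\Sigma_\sigma$ there is a $\sigma$-step to a point of $\Sigma_\sigma$ at any later time. Together with (4.2), this shows that Theorem 3.2 applies to $\Sigma_\sigma\cap\{\alpha\le t\le\beta\}$ and $\rho_\sigma$ whenever $0\le\alpha<\beta\le T$.

**Step 2: choice of constants.** Put $H:=E(0,x_0)-\inf E+LT+1$. Choose $\sigma_1\in[1/2,1)$ with $2H(1-\sigma_1)\le\varepsilon/2$, and a strictly increasing sequence $\sigma_n\to\sigma_\infty<1$. Choose $\varepsilon'>0$ with $3\Lambda\varepsilon'\le\min\{1,\varepsilon/2\}$. Finally, put
$$b_n:=1+\frac{5\Lambda}{m(\sigma_{n+1}-\sigma_n)},$$
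and choose $\varepsilon_n\in(0,T]$ with $\varepsilon_1+\sum_n(1+b_n)\varepsilon_n\le\varepsilon'$. Write $\rho:=\rho_{\sigma_1}$. By (2.1) there is $x_1$ with
$$(0,x_1)\in\Sigma_{\sigma_1},\qquad E(0,x_1)+\sigma_1q(x_0,x_1)\le E(0,x_0).\tag{4.3}$$

**Step 3: covering all times.** Theorem 3.2 gives a compact set $\mathcal T_1\ni0,T$ and a map $z:\mathcal T_1\to\Sigma_{\sigma_1}$ starting at $(0,x_1)$. Both its $\rho$-variation and the measure of the omitted times are at most $\varepsilon_1$.

Suppose that $z$ has been defined on a compact set $\mathcal T_n$, with values in $\Sigma_{\sigma_n}$ and $|[0,T]\setminus\mathcal T_n|\le\varepsilon_n$. Let $(\alpha,\beta)$ be a gap of $\mathcal T_n$, and write $z(\alpha)=(\alpha,u)$. Apply Theorem 3.2 on $[\alpha,\beta]$ to $\Sigma_{\sigma_{n+1}}$ and $\rho_{\sigma_{n+1}}$, starting at $z(\alpha)$, with tolerance $\varepsilon_{n+1}(\beta-\alpha)/T\le\beta-\alpha$. Let $y=(\beta,w)$ be the final point. By (4.1),
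$$E(\beta,w)+\sigma_{n+1}q(u,w)\le E(\alpha,u)+4\Lambda(\beta-\alpha).$$
Since $z(\alpha)\in\Sigma_{\sigma_n}$,
$$E(\alpha,u)\le E(\beta,w)+L(\beta-\alpha)+\sigma_nq(u,w).$$
These two inequalities give $D(y,z(\alpha))\le b_n(\beta-\alpha)$.

Insert the new path into the gap, with its final point $y$ replaced by $z(\beta)$. Its $\rho$-variation is at most
$$(\beta-\alpha)+\rho(y,z(\beta))\le(1+b_n)(\beta-\alpha)+\rho(z(\alpha),z(\beta)).$$
Doing this in every gap extends $z$ to a compact set $\mathcal T_{n+1}$, with values in $\Sigma_{\sigma_{n+1}}$ and $|[0,T]\setminus\mathcal T_{n+1}|\le\varepsilon_{n+1}$. The $\rho$-variation grows by at most $(1+b_n)\varepsilon_n$.

The union of the sets $\mathcal T_n$ is dense, and on it $z$ has $\rho$-variation at most $\varepsilon'$. By (4.2) it has finite $D$-variation. Extending by left limits, we obtain $z(t)=(t,x(t))\in\Sigma_{\sigma_\infty}$ for all $t\in[0,T]$, with $\operatorname{Var}_\rho(z;[0,T])\le\varepsilon'$. Since $\sigma_\infty<1$, each $x(t)$ is a trap at time $t$.

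**Step 4: the energy inequality.** Put $V(t):=\operatorname{Var}_\rho(z;[0,t])$. Fix $s<t$ and a partition $\{s_j\}$ of $[s,t]$, and let $\Delta_j:=s_{j+1}-s_j$. Join $z(s_j)$ to $z(s_{j+1})$ by a $\sigma_1$-chain with error $J_j\le V(s_{j+1})-V(s_j)+\Delta_j^2$.

By (4.2), this chain and all the points at which its steps evaluate $P$ lie within the distance
$$r_j:=\varphi_{\sigma_1}(z(s_j))-\varphi_{\sigma_1}(z(s_{j+1}))+C_{\sigma_1}J_j$$
of $z(s_j)$. Let $P_j$ be the supremum of $P$ over that ball. Then $I\le P_j\Delta_j+LJ_j$ for this chain, and (4.1) gives
$$E(z(s_{j+1}))+\sigma_1q(x(s_j),x(s_{j+1}))\le E(z(s_j))+P_j\Delta_j+3\Lambda J_j.$$

Sum over $j$. Use a sequence of partitions whose mesh tends to zero and whose cost sums tend to $\operatorname{Var}_q(x;[s,t])$. All but countably many $r\in[s,t]$ are continuity points of both $z$ and $V$. For the cell containing such an $r$ we have $r_j\to0$, and hence $\limsup P_j\le P(z(r))$. Fatou's lemma, applied to the bounded step functions with values $P_j$, yields
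$$E(t,x(t))+\sigma_1\operatorname{Var}_q(x;[s,t])\le E(s,x(s))+\int_s^tP(r,x(r))\,dr+3\Lambda\varepsilon'.\tag{4.4}$$

By (4.3), inequality (4.4) remains true when we redefine $x(0):=x_0$. Taking $s=0$ and $t=T$ gives $\operatorname{Var}_q(x;[0,T])\le2H$. So replacing $\sigma_1$ by $1$ in (4.4) adds at most $\varepsilon/2$ to the left-hand side, and (2.2) follows. $\square$

The next result is a time-dependent counterpart of the nondomination conclusion in [4, Theorem 4.2]. It needs a common positive functional for the ordering sets, but no monotonicity of the ordering structure.

**Corollary 4.2 (set-valued mappings with changing preferences).** *Let $X$ be as in Theorem 4.1, let $q$ be a cost, let $Z$ be a Banach space, and let $\xi\in Z$. Assume that:*

**(B1)** *$F:[0,T]\times X\rightrightarrows Z$ has nonempty compact values and bounded range. It is upper semicontinuous in $x$, and Lipschitz in $t$ for the Hausdorff distance, uniformly in $x$.*

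**(B2)** *The ordering sets $K[t,z]\subset Z$ admit a Lipschitz map $w:[0,T]\to Z^*$ with $\langle w(t),\xi\rangle=1$ and $\langle w(t),k\rangle\ge0$ for all $z\in Z$ and $k\in K[t,z]$.*

*Then there are a path $x(\cdot)$ with $\operatorname{Var}_q(x;[0,T])<\infty$ and outcomes $z(t)\in F(t,x(t))$ such that, for every $t\in[0,T]$,*
$$z+q(x(t),x)\,\xi\notin z(t)-K[t,z(t)]\quad\text{whenever } x\ne x(t)\text{ and } z\in F(t,x).$$

*Proof.* The function $E(t,x):=\min\{\langle w(t),z\rangle\mid z\in F(t,x)\}$ is an energy, and it has a trap at time $0$ by (2.1). Take the path given by Theorem 4.1, and let $z(t)$ attain the minimum at $x(t)$. The excluded inclusion would give $E(t,x)+q(x(t),x)\le E(t,x(t))$, which is impossible at a trap. $\square$

**Corollary 4.3 (selections without compactness).** *Let $X$ be as in Theorem 4.1. Let $\mathcal C:[0,T]\rightrightarrows X$ have nonempty closed values and be $L$-Lipschitz for the Hausdorff distance. For every $x_0\in\mathcal C(0)$ and $\varepsilon>0$ there is a selection $x(t)\in\mathcal C(t)$, $t\in[0,T]$, with $x(0)=x_0$ and*
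$$\operatorname{Var}_d(x;[s,t])\le L(t-s)+\varepsilon\quad\text{for all } s\le t.$$

*Proof.* Take $q=d$, $E(t,x)=\gamma\operatorname{dist}(x,\mathcal C(t))$, and $P\equiv\gamma L$, with $\gamma>1$ close to $1$. The traps at time $t$ are exactly the points of $\mathcal C(t)$. Apply (2.2) with $\varepsilon/2$. $\square$

**Example 4.4 (the error cannot be removed).** Let $X=\{0,e_1,e_2,\dots\}\subset\ell^2$ and $q=d$. Put $E(t,0):=0$, $E(t,e_k):=-1+1/k-t$, and $P:=\partial_tE$. The origin is a trap at time $0$ and at no later time. A path of traps of finite cost that starts at the origin therefore equals some $e_k$ on an interval $(0,\delta)$. For $s=0<t<\delta$, inequality (2.2) reads $1/k\le\varepsilon$.

## 5. Necessity of the geometric conditions

Call $\mathcal C:[0,1]\rightrightarrows X$ an *obstruction* if it has nonempty closed values, is Lipschitz for the Hausdorff distance, and has no selection of finite variation.

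An obstruction refutes the dynamic Ekeland principle in a strong sense. Take $q=d$ and $E(t,x):=2\operatorname{dist}(x,\mathcal C(t))$, and add any perturbation whose Lipschitz constant in $x$ is less than $1$. Every trap at time $t$ then lies in $\mathcal C(t)$. Hence no path of traps has finite cost.

**Lemma 5.1 (sets with discrete coordinates).** *Let $Y$ be a Banach space, $\Omega\subset Y$, and $f\in Y^*$. Suppose that a family of functionals $e_i^*\in Y^*$ separates the points of $Y$, and that $e_i^*(\Omega)\subset\theta_i\mathbb Z$ for some $\theta_i>0$. Then no map $x:[0,1]\to\Omega$ of finite variation satisfies $f(x(t))=t$ for all $t$.*

*Proof.* Suppose that $x$ is such a map. With $x(0-):=x(0)$ and $x(1+):=x(1)$, put
$$w:=x(1)-x(0)-\sum_{t\in[0,1]}\big(x(t+)-x(t-)\big).$$
The series converges absolutely. Each $e_i^*\circ x$ has finite variation and values in $\theta_i\mathbb Z$, so it is a step function. Thus $e_i^*(w)=0$ for all $i$, and $w=0$. But $f\circ x$ has no jumps, so $f(w)=1$, a contradiction. $\square$

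**Theorem 5.2 (characterization of reflexivity).** *For a Banach space $X$ the following are equivalent:*

**(a)** *$X$ is reflexive.*

**(b)** *The dynamic Ekeland principle holds in $X$.*

**(c)** *$X$ admits no obstruction.*

*Proof.* Theorem 4.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) was noted above. Suppose that $X$ is not reflexive, and take $f\in X^*$ of norm one. The set $\{x\mid f(x)=1,\ \|x\|\le2\}$ is weakly closed. It is not weakly compact, because it contains a translate of a ball of $\ker f$.

A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. So there is a basic sequence $\{e_k\}$ with $f(e_k)=1$ and $\|e_k\|\le2$. Let $Y$ be its closed span and $e_k^*$ its coordinate functionals. Define
$$\Omega:=\{x\in Y\mid e_k^*(x)\in2^{-k}\mathbb Z\ \text{ for all } k\},\qquad \mathcal C(t):=\Omega\cap\{f=t\}.$$
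Let $x\in\mathcal C(s)$, and write $|t-s|=\sum_{k\ge1}a_k2^{-k}$ with $a_k\in\{0,1\}$. The point $x+\operatorname{sign}(t-s)\sum_ka_k2^{-k}e_k$ lies in $\mathcal C(t)$, within $2|t-s|$ of $x$. Since $0\in\mathcal C(0)$, Lemma 5.1 shows that $\mathcal C$ is an obstruction. $\square$

**Example 5.3 (failure in a real tree).** Let $\Gamma$ be the set of nonempty finite sequences $s=(\tau_1,\dots,\tau_n)$ of nonzero rationals, and let $s^-$ be $s$ without its last term. In $\ell^1(\Gamma)$ define the nodes
$$x_\emptyset:=0,\qquad x_s:=x_{s^-}+|\tau_n|\,e_s.$$
Distinct segments $[x_{s^-},x_s]$ use distinct coordinates, so the closure $\mathbb T$ of their union is a complete real tree. Let $\Omega\subset\mathbb T$ be the closure of the set of nodes. On $\Omega$ the coordinate $s$ takes only the values $0$ and $|\tau_n|$.

Define $f\in\ell^\infty(\Gamma)$ by $f(e_s):=\operatorname{sign}\tau_n$. Given a node $x_s$ and $t\in[0,1]$, append finitely or infinitely many rationals of one sign with sum $t-f(x_s)$. This gives a point of $\mathcal C(t):=\Omega\cap\{f=t\}$ at distance $|t-f(x_s)|$ from $x_s$. By density of the nodes, $\mathcal C$ is $1$-Lipschitz. By Lemma 5.1 it is an obstruction. Thus the dynamic Ekeland principle fails in $\mathbb T$, a complete space of nonpositive curvature.

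**Theorem 5.4 (metric characterization).** *For a complete metric space $X$ the following are equivalent:*

**(a)** *$X$ is tree-free at small scales.*

**(b)** *The dynamic Ekeland principle holds in $X$ and in every blow-up of $X$.*

**(c)** *No blow-up of $X$ admits an obstruction.*

*Proof.* A copy of $B_n$ with distortion $K$ in a blow-up gives copies in $X$ with distortion $2K$ and arbitrarily small diameter. So (a) passes to blow-ups, and Theorem 4.1 gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is as before.

Suppose that (a) fails, with distortion $K$. Exhaust the nodes of Example 5.3 by increasing finite subtrees $F_k$, each containing the root and at least one other node. Each $F_k$ embeds in some $B_n$ with distortion at most $2$. To see this, multiply the edge lengths by a large common denominator, replace the edges by paths, and split each branching vertex by a binary tree of fixed depth.

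Hence there are maps $\iota_k:F_k\to X$ and numbers $r_k\to0$ with
$$r_k\|u-v\|\le d(\iota_ku,\iota_kv)\le2Kr_k\|u-v\|\quad\text{for } u,v\in F_k.$$
Their ultralimit is a bi-Lipschitz embedding of the nodes into a blow-up, with scales $r_k$ and base points $\iota_k(0)$. By completeness it extends to $\Omega$. The image of $\mathcal C$ is an obstruction, so (c) fails. $\square$

## 6. Concluding remarks

For fixed preferences, completeness alone guarantees a trap. For preferences that change at a bounded rate, it does not guarantee that traps can be followed at finite cost. Step 3 of Lemma 3.4 shows what goes wrong: if the dynamic principle fails, then the space contains arbitrarily deep binary trees at small scales, with uniformly bounded distortion.

Two questions remain open. First, Theorem 5.4 characterizes the principle for a space together with its blow-ups, and we have no criterion for a single metric space. Tree-freeness is not necessary there, since by [6] every reflexive space that is not superreflexive contains the trees $B_n$ uniformly. Second, our paths are built with knowledge of the energy on the whole time interval. We do not know when $x(t)$ can be chosen using only the preferences up to time $t$.
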